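\documentclass[onecolumn,journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bF}{\mathbb{F}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Limits of Harmonic Coding in Large Characteristic: A Converse for Vector-Linear Codes and Gains from Nonlinear Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A master wants the exact value of $g(X_1)+\dots+g(X_K)$, where $g$ is a polynomial of degree $d\ge2$ over a finite field of characteristic greater than $d$. Each worker evaluates $g$ on one coded input and must learn nothing about the data, and the master decodes linearly. Over a large field, Harmonic Coding does this with $K(d-1)+2$ workers. It was known to be optimal only among codes with scalar coefficients. We prove, for every such $g$, that the same number of workers is necessary when the coefficients are arbitrary matrices chosen with knowledge of $g$. We also show that, among these vector-linear codes, a single straggler removes the whole advantage of Harmonic Coding over Lagrange Coded Computing. The proofs use a new inequality for sums of multilinear forms. We then determine how far the bound can fall when the encoder is affine in the data but nonlinear in the keys. With correlated additive keys and $d\geq3$, the minimum number of workers over all polynomials of degree $d$ is exactly $2K$. With secret random coefficients it is exactly $\max\{K,2\}$. Truncated exponentials and logarithms attain these two minima.
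\end{abstract}

\section{Introduction}

The costly step of many learning algorithms is a sum
\begin{align}\label{eq:f}
f(X_1,\dots,X_K)=g(X_1)+\dots+g(X_K),
\end{align}
where $X_1,\dots,X_K$ are blocks of a dataset and $g$ is a multivariate polynomial of degree $d$. When this step is outsourced, the blocks must be hidden from the machines that process them. Yu and Avestimehr \cite{harmonic} called (\ref{eq:f}) a \emph{gradient-type computation}, and asked how many workers it needs if each worker evaluates $g$ once, on an input that is independent of the data. Their Harmonic Coding uses $K(d-1)+2$ workers over any sufficiently large field. In characteristic greater than $d$, they proved that no linear scheme does better, even one designed for a particular $g$.

In that converse, a coded input is a \emph{scalar} combination of the blocks and of independent uniform keys. All coordinates of a block are treated alike, so the encoder has little room to use what it knows about $g$. An encoder with matrix coefficients has much more. It can split a block among several workers, apply symmetries of $g$, or use one part of $g$ to cancel the noise created in another. A polynomial may also have components of very different shapes, each of which can simulate the others at some exchange rate. It is natural to ask whether some $g$ can profit from this freedom.

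We show that none can. For every $g$ of degree $d\geq 2$ in characteristic greater than $d$, every private scheme with matrix encoding and decoding coefficients needs $K(d-1)+2$ workers. If such a scheme must tolerate even one straggler, it needs as many workers as Lagrange Coded Computing (LCC) \cite{lcc} uses to recover all $K$ values separately.

The factor $d-1$ does depend on linearity in the \emph{keys}. We keep the linear decoder and the assumption on the characteristic, and consider two wider classes of encoders that are still affine in the data. In each class we find the exact number of workers needed by the most favorable polynomial. Table~\ref{tab} lists the answers, neither of which grows with the degree.

\begin{table}[h]
\centering
\caption{Workers needed for $d\ge3$ over a large finite field of characteristic greater than $d$, with linear decoding, privacy against each single worker, and no stragglers}
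\label{tab}
\begin{tabular}{l|c|l}
Encoder & Lower bound for every $g$ & Attained for\\ \hline
Scalar coefficients, independent uniform keys & $K(d-1)+2$ \cite{harmonic} & every $g$ \cite{harmonic}\\
Matrix coefficients, independent uniform keys & $K(d-1)+2$ (Theorem \ref{thm:lin}) & every $g$ \cite{harmonic}\\
Matrix coefficients, correlated additive keys & $2K$ (Theorem \ref{thm:non}) & truncated exponentials (Theorem \ref{thm:non})\\
Secret random coefficients and keys & $\max\{K,2\}$ (Theorem \ref{thm:non}) & truncated logarithms (Theorem \ref{thm:non})
\end{tabular}
\end{table}

The main idea of the converse is to measure the task of a worker by a real number $\Phi$. A form with $d$ arguments can be cut between consecutive arguments in $d-1$ places, and $\Phi$ refines the geometric mean of the ranks at these cuts. It is additive over independent blocks, and linear encoding cannot increase it. We prove that whenever a form is split into private summands, the total value of $\Phi$ grows by a factor of at least $d-1$. This holds over every field and needs no structural assumption on the summands.

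\noindent\textbf{Related Work.}
Evaluating a polynomial on Shamir shares \cite{shamir} hides one input from each of $d+1$ workers \cite{bf}. LCC \cite{lcc} handles $K$ inputs jointly, and Harmonic Coding \cite{harmonic} saves $K-1$ of its workers when only the sum is wanted. The converses in \cite{lcc,harmonic} are the closest results to ours, and both concern scalar coefficients. We know of no earlier version for matrix coefficients. We take two steps from those proofs: polarizing $g$, and silencing a worker by a suitable choice of keys. Related dimension inequalities for sums of rank-one tensors appear in \cite{lp}. Homomorphic secret sharing, in which a server may evaluate any function of its share, leads to different trade-offs \cite{fikw}.

The spaces that we attach to a form are those of Nisan's characterization of noncommutative branching programs \cite{nisan}. The quantity $\Phi$ is modeled on Strassen's support functionals \cite{strassen} and on the quantum functionals for noncrossing bipartitions of Christandl, Vrana and Zuiddam \cite{cvz}. See \cite{sdw} for the relation between support and quantum functionals, and \cite{alp} for an approach over arbitrary fields through filtrations. Additivity and monotonicity are familiar features of such functionals. Our contribution is the inequality for private summands, and we prove every property of $\Phi$ that we use.

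Our constructions adapt two ideas from cryptography: nonlinearly correlated masks \cite{beaver}, and the randomization of group products \cite{kilian,fkn}. The polynomials to which we apply them are known in affine geometry \cite{fk,ee}.

\section{Problem Formulation}

We use the framework of \cite{harmonic}. Let $\bV$ and $\bU$ be finite-dimensional vector spaces over a finite field $\bF$, and let $g:\bV\to\bU$ be a polynomial map of degree $d\ge2$. The dataset is $X=(X_1,\dots,X_K)\in\bV^K$. Worker $i\in[N]$ receives a coded variable $\tilde X_i\in\bV$ and returns $g(\tilde X_i)$. We consider three nested classes of encoders. In each, $G_i:\bV^K\to\bV$ is a linear map, and the randomness is independent of $X$ and unknown to the workers and the decoder.
\begin{itemize}
\item \emph{Vector-linear:} $\tilde X_i=G_iX+H_iZ$. The linear maps $G_i,H_i$ are fixed, and the key $Z$ is uniform on a finite-dimensional space $\mathbb{K}$.
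\item \emph{Additive:} $\tilde X_i=G_iX+Z_i$. The maps $G_i$ are fixed, and $(Z_1,\dots,Z_N)$ has an arbitrary joint distribution.
\item \emph{Affine:} $\tilde X_i=G_iX+Z_i$, where $(G_1,Z_1,\dots,G_N,Z_N)$ has an arbitrary joint distribution.
\end{itemize}
The linear encoders of \cite{harmonic} are the vector-linear ones in which $\mathbb K$ is a power of $\bV$ and every block of $G_i$ and $H_i$ is a multiple of the identity.

Decoding is linear and exact throughout the paper. A \emph{decoder} is a list of fixed linear maps $D_i:\bU\to\bU$ such that
\begin{align}\label{eq:valid}
\sum_{i=1}^N D_i\,g(\tilde X_i)=\sum_{k=1}^K g(X_k)
\end{align}
for every dataset and every outcome of the randomness. A scheme is \emph{$S$-resilient} if, for every set $I$ of at most $S$ workers, it has a decoder with $D_i=0$ for all $i\in I$. It is \emph{valid} if it is $0$-resilient. It is \emph{$T$-private} if, for every set $I$ of at most $T$ workers, the distribution of $(\tilde X_i)_{i\in I}$ does not depend on $X$. The setting of \cite{harmonic} is $T=1$ and $S=0$. All parts of a scheme may depend on $g$.

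Write $\Delta_vg(y)=g(y+v)-g(y)$. The \emph{polarization} of $g$ is
\begin{align}\label{eq:polar}
\hat g(v_1,\dots,v_d)=\Delta_{v_1}\cdots\Delta_{v_d}\,g(y).
\end{align}
As a formal polynomial in $y,v_1,\dots,v_d$, the right side has degree at most $d$ and vanishes when any $v_j$ is zero. It is therefore linear in each $v_j$ and independent of $y$. If $g$ contains a monomial $x^\alpha$ of degree $d$ with coefficient $c$, then $\hat g$ takes the value $\alpha!\,c$ at the unit vectors listed with multiplicities $\alpha$. Hence $\hat g\ne0$ whenever $\operatorname{char}\bF>d$, and in every characteristic when $g$ is multilinear.

\section{Main Results}

The first theorem covers vector-linear schemes, and applies to each polynomial individually.

\begin{theorem}\label{thm:lin}
Let $g$ have degree $d\geq2$ and nonzero polarization, as is automatic when $\operatorname{char}\bF>d$. Let $T\ge1$. Every $T$-private, $S$-resilient vector-linear scheme with linear decoding satisfies
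\begin{align}\label{eq:main}
N\ \ge\
\begin{cases}
K(d-1)+d(T-1)+2, & S=0,\\
d(K+T-1)+S+1, & S\ge1.
\end{cases}
\end{align}
Consequently, for every such $g$ over a sufficiently large field, Harmonic Coding is optimal among these schemes when $T=1$ and $S=0$, and LCC is optimal among them when $S\ge1$.
\end{theorem}

The last sentence uses two known constructions, both with scalar coefficients and both valid for every $g$ of degree $d$ over a sufficiently large field. Harmonic Coding is $1$-private with $K(d-1)+2$ workers \cite{harmonic}. LCC is $T$-private and $S$-resilient with $d(K+T-1)+S+1$ workers, and recovers every $g(X_k)$ \cite{lcc}. For $T\ge2$ and $S=0$ we claim only the lower bound.

\begin{remark}
For $T=1$, the optimum in Theorem \ref{thm:lin} rises from $K(d-1)+2$ to $Kd+2$ as $S$ goes from $0$ to $1$. The first straggler costs $K$ workers, and each later one costs a single worker.
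\end{remark}

\begin{remark}
Theorem \ref{thm:lin} also rules out gains from linear coding across many instances, because $\ell$ parallel copies of $g$ form one polynomial map $\bV^\ell\to\bU^\ell$ of degree $d$. If the master must recover every $g(X_k)$, the proof gives $N\geq d(K+T-1)+S+1$ for $S=0$ as well, under the same assumptions (Section \ref{sec:vl}).
\end{remark}

The second theorem gives the exact limits of the two wider classes.

\begin{theorem}\label{thm:non}
Let $\operatorname{char}\bF>d$, and consider valid $1$-private schemes with linear decoding.
\begin{enumerate}
\item[(a)] For $d\ge3$, every additive scheme for a polynomial of degree $d$ uses at least $2K$ workers. Some polynomial of degree $d$ has an additive scheme with exactly $2K$ workers.
\item[(b)] For $d\ge2$, every affine scheme for a polynomial of degree $d$ uses at least $\max\{K,2\}$ workers. Some polynomial of degree $d$ has an affine scheme with exactly $\max\{K,2\}$ workers.
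\end{enumerate}
In both parts the attaining polynomial is independent of $K$. It can be chosen so that its restriction to a subspace is any prescribed polynomial $h$ of degree $d$ with $h(0)=0$.
\end{theorem}

\begin{remark}
Theorem \ref{thm:lin} applies to the attaining polynomials too. For large $K$, nonlinear keys thus save them factors close to $(d-1)/2$ and $d-1$, respectively, over every vector-linear scheme. In part (a), each worker simply receives one block plus one uniform key. The scheme leaves the class of \cite{harmonic} only because its two keys are dependent.
\end{remark}

Section \ref{sec:ach} gives the constructions, and Section \ref{sec:conv} proves the lower bounds.

\section{Achievability Schemes}\label{sec:ach}

We begin with the smallest case of Theorem \ref{thm:non}(a).

\subsection{Example for $K=1$, $d=3$}

Let $\operatorname{char}\bF>3$ and $g(a,b,c)=a^3+ab+c$. By Theorem \ref{thm:lin}, a private vector-linear scheme needs four workers. Instead, draw $Z^+=(r,p,q)$ uniformly from $\bF^3$ and set
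\begin{align*}
Z^-=(-r,\ -p-6r^2,\ -q-2rp-6r^3).
\end{align*}
The map from $Z^+$ to $Z^-$ is a bijection, so each key is uniform. Writing $Z^-=(-r,p',q')$ and $X=(a,b,c)$, we find
\begin{align*}
g(X+Z^+)+g(X+Z^-)=2g(X)+a(6r^2+p+p')+r(p-p')+q+q'=2g(X).
\end{align*}
Two workers therefore suffice. Opposite signs cancel the term $3a^2r$, and the masks on $b$ and $c$ absorb the other unwanted terms.

\subsection{General Schemes}

Let $h:\bF^n\to\bU$ have degree $d<\operatorname{char}\bF$, with $h(0)=0$. Let $R$ be the ring of polynomials in $y_1,\dots,y_n$ modulo all monomials of degree $d+1$. Take $\bV\subset R$ to be the space of elements with zero constant term. For $v\in\bV$, define
\begin{align*}
\exp v=\sum_{j=0}^d\frac{v^j}{j!},\qquad \log(1+v)=\sum_{j=1}^d\frac{(-1)^{j-1}v^j}{j}.
\end{align*}
Any product of $d+1$ elements of $\bV$ is zero, and $d!$ is invertible in $\bF$. The usual power series identities therefore show that $\exp$ is an isomorphism from the additive group $\bV$ to the multiplicative group $1+\bV$, with inverse $\log$. Given linear maps $\lambda,\mu:R\to\bU$, put
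\begin{align*}
g_{\exp}(v)=\lambda(\exp v),\qquad g_{\log}(v)=\mu(\log(1+v)).
\end{align*}
Both have degree at most $d$. For $v=x_1y_1+\dots+x_ny_n$ and $1\le|\alpha|\le d$, the coefficients of $y^\alpha$ in $\exp v$ and in $\log(1+v)$ are
\begin{align*}
\frac{x^\alpha}{\alpha!}\qquad\text{and}\qquad(-1)^{|\alpha|-1}(|\alpha|-1)!\,\frac{x^\alpha}{\alpha!}.
\end{align*}
These are nonzero multiples of $x^\alpha$. We can thus choose $\lambda$ and $\mu$ so that both polynomials equal $h(x)$ at every such $v$. Their degree is then exactly $d$.

\emph{Additive scheme for $g_{\exp}$.} Draw $M$ uniformly from $\bV$, and let $Z^\pm=\log(1\pm M)$. For each $k$, one worker receives $X_k+Z^+$ and another receives $X_k+Z^-$. Each key is uniform on $\bV$, so the scheme is $1$-private. Moreover,
\begin{align*}
\exp(X_k+Z^+)+\exp(X_k+Z^-)=(\exp X_k)\big((1+M)+(1-M)\big)=2\exp X_k.
\end{align*}
Applying $\lambda$ shows that half the sum of the $2K$ results is $\sum_kg_{\exp}(X_k)$.

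\emph{Affine scheme for $g_{\log}$.} Let $N=\max\{K,2\}$, and put $X_2=0$ if $K=1$. Draw $M_1,\dots,M_N$ uniformly from $1+\bV$ subject to $M_1\cdots M_N=1$. Worker $k$ receives
\begin{align*}
\tilde X_k=M_kX_k+(M_k-1).
\end{align*}
Since $N\geq2$, each $M_k$ is uniform on $1+\bV$. So is $1+\tilde X_k=M_k(1+X_k)$, which proves privacy. Finally,
\begin{align*}
\sum_{k=1}^N\log(1+\tilde X_k)=\log(M_1\cdots M_N)+\sum_{k=1}^K\log(1+X_k)=\sum_{k=1}^K\log(1+X_k).
\end{align*}
Applying $\mu$ shows that the results add up to $\sum_kg_{\log}(X_k)$. This proves the existence claims in Theorem \ref{thm:non}.

\begin{remark}
Here $\dim\bV=\binom{n+d}{d}-1$, so $n=1$ gives examples in $d$ variables. The workers evaluate the extended polynomial, and we do not claim a saving for workers that can evaluate only $h$.
\end{remark}

\section{Converse}\label{sec:conv}

All our lower bounds come from one lemma. Let $m\geq 1$, and let $\tau:V_0\times\dots\times V_m\to U$ be a nonzero multilinear map. Here and below, all spaces are finite-dimensional over $\bF$. Suppose that linear maps $\pi_{j,k},L_{j,i}:W_j\to V_j$ and $D_i:U\to U$ satisfy
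\begin{align}\label{eq:id}
\sum_{i=1}^ND_i\,\tau(L_{0,i}w_0,\dots,L_{m,i}w_m)=\sum_{k=1}^K\tau(\pi_{0,k}w_0,\dots,\pi_{m,k}w_m)
\end{align}
for all $w_j\in W_j$. Write $\pi_j=(\pi_{j,1},\dots,\pi_{j,K}):W_j\to V_j^K$. We assume that
\begin{align}\label{eq:onto}
\text{every $\pi_{j,k}$ is surjective, and $\pi_0$ and $\pi_m$ are surjective.}
\end{align}
The arguments $1,\dots,m-1$ are called \emph{interior}. Argument $j$ is \emph{$T_j$-hidden} if, for every $w\in W_j$ and every $I\subseteq[N]$ with $|I|\le T_j$, some $w'\in W_j$ satisfies $\pi_jw'=\pi_jw$ and $L_{j,i}w'=0$ for all $i\in I$. Every argument is $0$-hidden.

\begin{lemma}\label{lem:key}
Assume (\ref{eq:id}) and (\ref{eq:onto}). If each argument $j$ is $T_j$-hidden, with $T_j\ge1$ for all interior $j$, then
\begin{align*}
N\ge m(K-1)+1+\sum_{j=0}^mT_j.
\end{align*}
\end{lemma}

Lemma \ref{lem:key} is proved in the appendices. We now derive the converses from it.

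\subsection{Vector-Linear Schemes}\label{sec:vl}

Let $W=\bV^K\oplus\mathbb K$. For $w=(X,Z)\in W$, write $L_iw=G_iX+H_iZ$ and $p_kw=X_k$. Equation (\ref{eq:valid}) holds at every point of $W$. Taking differences in the directions $w_1,\dots,w_d\in W$ gives, for every decoder,
\begin{align}\label{eq:pol}
\sum_{i=1}^ND_i\,\hat g(L_iw_1,\dots,L_iw_d)=\sum_{k=1}^K\hat g(p_kw_1,\dots,p_kw_d).
\end{align}
When $X=0$, any $T$ or fewer workers all receive zero with positive probability. By privacy, the same is true for every $X$. Thus all $d$ arguments of (\ref{eq:pol}) are $T$-hidden.

\emph{No stragglers.} Lemma \ref{lem:key}, with $\tau=\hat g$ and $m=d-1$, gives
\begin{align*}
N\ge(d-1)(K-1)+1+dT=K(d-1)+d(T-1)+2.
\end{align*}

\emph{At least one straggler.} We treat the choice of decoder as one more argument. Let $\Lambda$ be the vector space of all tuples $(u,u_1,\dots,u_N)$ of linear functionals on $\bU$ such that
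\begin{align}\label{eq:lambda}
\sum_{i=1}^Nu_i\big(\hat g(L_iw_1,\dots,L_iw_d)\big)=\sum_{k=1}^Ku\big(\hat g(p_kw_1,\dots,p_kw_d)\big)
\end{align}
for all $w_1,\dots,w_d\in W$. Define the nonzero form
\begin{align*}
\tau(v_1,u,v_2,\dots,v_d)=u\big(\hat g(v_1,\dots,v_d)\big).
\end{align*}
Then (\ref{eq:lambda}) is an instance of (\ref{eq:id}) with $m=d$. The new argument ranges over $\Lambda$, with $\pi_{1,k}$ selecting $u$ and $L_{1,i}$ selecting $u_i$. It is interior because $d\ge2$.

Given any functional $u$ and any set $I$ of at most $S$ workers, take a decoder that vanishes on $I$. By (\ref{eq:pol}), the tuple $(u,u\circ D_1,\dots,u\circ D_N)$ lies in $\Lambda$. Hence each $\pi_{1,k}$ is surjective, and the new argument is $S$-hidden. Since $S\geq1$, Lemma \ref{lem:key} gives $N\ge d(K-1)+1+dT+S$. This completes the proof of Theorem \ref{thm:lin}.

\emph{Recovering every value.} If each $g(X_k)$ must be linearly decodable, use a separate functional $u^{(k)}$ for each $k$ on the right side of (\ref{eq:lambda}), and define $\Lambda$ accordingly. Now $\Lambda$ maps onto the space of all tuples $(u^{(1)},\dots,u^{(K)})$, so (\ref{eq:onto}) allows the new argument to be placed last. It is still $S$-hidden but no longer interior, and the same bound follows for every $S\geq0$.

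\subsection{Additive Schemes}

Let $d\geq3$. Let $\Omega\subseteq\bV^N$ be the support of $(Z_1,\dots,Z_N)$, and let $Y$ be the span of the differences of points of $\Omega$. For each $z\in\Omega$,
\begin{align}\label{eq:add}
\sum_{i=1}^ND_i\,g(G_iX+z_i)=\sum_{k=1}^Kg(p_kX)\qquad\text{for all }X\in\bV^K,
\end{align}
where $p_kX=X_k$. Take $d-1$ differences of (\ref{eq:add}), in the directions $x_1,x_3,\dots,x_d\in\bV^K$. Subtract the resulting identities for two points $z,z'\in\Omega$. The right sides cancel, and (\ref{eq:polar}) gives
\begin{align*}
\sum_{i=1}^ND_i\,\hat g(G_ix_1,\,z_i'-z_i,\,G_ix_3,\dots,G_ix_d)=0.
\end{align*}
By linearity, $z'-z$ can be replaced by any $y\in Y$. Adding the $d$-fold difference of (\ref{eq:add}), we obtain
\begin{align}\label{eq:add2}
\sum_{i=1}^ND_i\,\hat g(G_ix_1,\,G_ix_2+y_i,\,G_ix_3,\dots,G_ix_d)=\sum_{k=1}^K\hat g(p_kx_1,\dots,p_kx_d).
\end{align}

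Regard $\hat g$ as a trilinear map $\tau$ on $\bV\times\bV\times\bV^{\otimes(d-2)}$. Then (\ref{eq:add2}) extends linearly to an instance of (\ref{eq:id}) with $m=2$ and
\begin{align*}
W_0=\bV^K,\qquad W_1=\bV^K\oplus Y,\qquad W_2=(\bV^K)^{\otimes(d-2)}.
\end{align*}
On $W_2$ the maps are $L_{2,i}=G_i^{\otimes(d-2)}$ and $\pi_{2,k}=p_k^{\otimes(d-2)}$. The latter project onto $K$ distinct direct summands of $W_2$, so (\ref{eq:onto}) holds.

By privacy, $G_ix+Z_i$ has the same support as $Z_i$, for every $i$ and $x$. There are thus $z,z'\in\Omega$ with $G_ix+z'_i-z_i=0$. So the interior argument is $1$-hidden, and Lemma \ref{lem:key} gives $N\ge2(K-1)+1+1=2K$.

\subsection{Affine Schemes}

Fix one outcome of the randomness. Then (\ref{eq:add}) holds, and $d$ differences give (\ref{eq:add2}) with $y=0$. Regard $\hat g$ as a bilinear map on $\bV\times\bV^{\otimes(d-1)}$. Lemma \ref{lem:key} with $m=1$ and $T_0=T_1=0$ gives $N\ge K$. Also $N\ge2$, because $f$ is not constant, whereas the distribution of a single result does not depend on $X$. This completes the proof of Theorem \ref{thm:non}.

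\section{Conclusion}

With linear decoding and characteristic greater than $d$, matrix coefficients do not improve on Harmonic Coding for any polynomial of degree $d\ge2$. Nonlinear keys remove the dependence on the degree for suitable polynomials, and Theorem \ref{thm:non} gives the exact limit of this improvement in the additive and affine classes.

We have not determined the best additive or affine scheme for each given $g$. Our examples rely on terms of lower degree, and we leave open whether an additive scheme can improve on $d-1$ workers per block, for large $K$, when $g$ is homogeneous. Some restriction on the decoder is necessary in Theorem \ref{thm:lin}. For $g(x)=(x,x^d)$, the $K+1$ coded inputs $X_1+Z,\dots,X_K+Z,Z$ let an unrestricted master read off the data and evaluate $f$ itself.

\appendices

\section{Proof of Lemma \ref{lem:key}}

A \emph{form} will mean a multilinear map $\varphi:W_0\times\dots\times W_m\to\bF$. A \emph{restriction} of a form is its composition with a linear map in each argument. Let $\ker_j\varphi$ be the space of those $w\in W_j$ that make $\varphi$ vanish identically when placed in argument $j$. We call $\varphi$ a \emph{$K$-fold sum} of a form $\sigma$ if
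\begin{align}\label{eq:fold}
\varphi(w_0,\dots,w_m)=\sum_{k=1}^K\sigma(\pi_{0,k}w_0,\dots,\pi_{m,k}w_m)
\end{align}
for linear maps that satisfy (\ref{eq:onto}). We use the following lemma, which is proved in Appendix \ref{app:phi}.

\begin{lemma}\label{lem:phi}
For each $m\ge1$, there is a function $\Phi$ from forms with $m+1$ arguments to $[0,\infty)$ with the following properties.
\begin{enumerate}
\item[(i)] $\Phi(\varphi)>0$ if and only if $\varphi\ne0$.
\item[(ii)] If $\psi$ is a restriction of $\varphi$, then $\Phi(\psi)\le\Phi(\varphi)$.
\item[(iii)] If $\varphi$ is a $K$-fold sum of $\sigma$, then $\Phi(\varphi)=K\Phi(\sigma)$.
\item[(iv)] Suppose that $\varphi=\sum_i\varphi_i$, and that $\ker_j\varphi+\ker_j\varphi_i=W_j$ for every $i$ and every interior $j$. Then
\begin{align*}
\sum_i\Phi(\varphi_i)\ge m\,\Phi(\varphi).
\end{align*}
\end{enumerate}
\end{lemma}

Among the finitely many linear functionals $u$ on $U$, choose one that maximizes $\Phi(u\circ\tau)$, and put $\sigma=u\circ\tau$. Since $\tau\ne0$, property (i) gives $\Phi(\sigma)>0$.

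Next we silence some of the workers. Let $n_j=T_j$ for $j\in\{0,m\}$, and let $n_j=T_j-1$ for interior $j$. Choose disjoint sets $I_0,\dots,I_m\subseteq[N]$ with $|I_j|\le n_j$, whose union has size $\min\{N,\sum_jn_j\}$. Let $J$ be the set of remaining workers, and define
\begin{align*}
W_j'=\{w\in W_j: L_{j,i}w=0\text{ for all }i\in I_j\}.
\end{align*}
Because argument $j$ is $T_j$-hidden, $\pi_jW'_j=\pi_jW_j$. Thus (\ref{eq:onto}) still holds on these subspaces.

Apply $u$ to (\ref{eq:id}) and restrict to $W'_0\times\dots\times W'_m$. The terms with $i\notin J$ vanish, and we obtain $\sum_{i\in J}\varphi_i=\varphi$, where $\varphi$ is a $K$-fold sum of $\sigma$. Each $\varphi_i$ is a restriction of $(u\circ D_i)\circ\tau$. Property (ii) and the choice of $u$ give $\Phi(\varphi_i)\le\Phi(\sigma)$.

Let $i\in J$, let $j$ be interior, and let $w\in W'_j$. The set $I_j\cup\{i\}$ has at most $T_j$ elements, so there is $w'\in W'_j$ with $L_{j,i}w'=0$ and $\pi_jw'=\pi_jw$. Then $w'\in\ker_j\varphi_i$ and $w-w'\in\ker_j\varphi$. Properties (iv) and (iii) now give
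\begin{align*}
|J|\,\Phi(\sigma)\ \ge\ \sum_{i\in J}\Phi(\varphi_i)\ \ge\ m\,\Phi(\varphi)\ =\ mK\,\Phi(\sigma).
\end{align*}
Hence $|J|\ge mK$. In particular $J$ is not empty, so the sets $I_j$ contain exactly $\sum_jn_j$ workers in total. Therefore $N\ge mK+\sum_jT_j-(m-1)$, which proves Lemma \ref{lem:key}.

\section{Proof of Lemma \ref{lem:phi}}\label{app:phi}

The rank at a single cut cannot serve as $\Phi$. For example, take $m=2$ and three arguments $a$, $(b,z)$ and $c$, where $a,b,z,c\in\bF^K$. The decomposition
\begin{align*}
\sum_{k=1}^Ka_kb_kc_k=\sum_{k=1}^Ka_k\big(b_kc_k+\langle z,c\rangle\big)-\Big(\sum_{k=1}^Ka_k\Big)\langle z,c\rangle
\end{align*}
satisfies the hypothesis of (iv). Its $K+1$ summands each have rank one at the cut after $a$, whereas (iv) would require a total rank of $2K$. The overhead has moved to the other cut. We therefore let $\Phi$ trade the cuts against each other, at rates that may differ from one subspace to another.

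\subsection{The Cost of a Pair of Filtrations}

For subspaces $P,Q$ of a space $E$, let
\begin{align*}
r(P,Q)=\dim P-\dim(P\cap Q)=\dim(P+Q)-\dim Q.
\end{align*}
This is nondecreasing in $P$ and nonincreasing in $Q$. A \emph{filtration} of $E$ is a nondecreasing, right-continuous family of subspaces $(P_t)_{t\in\mathbb R}$ that equals $0$ for all sufficiently negative $t$ and equals $E$ for all sufficiently large $t$. The \emph{cost} of a pair of filtrations is
\begin{align*}
c(P,Q)=\iint_{\mathbb R^2}e^{s-t}\,r(P_t,Q_s)\,ds\,dt.
\end{align*}
It is finite, since $r(P_t,Q_s)$ is bounded and vanishes when $t$ is sufficiently negative or $s$ is sufficiently large. If $E$ is a line that enters $P$ at $a$ and enters $Q$ at $b$, the cost is $e^{b-a}$. A change of variables gives
\begin{align}\label{eq:shift}
\iint_{\mathbb R^2}e^{s-t}\,r(P_{t+x},Q_{s+y})\,ds\,dt=e^{x-y}\,c(P,Q).
\end{align}

For subspaces $A\subseteq B\subseteq E$, the images of $P_t\cap B$ and $Q_s\cap B$ form the \emph{induced} filtrations of $B/A$. We write $r_{B/A}(t,s)$ for the value of $r$ on these images, and $c_{B/A}$ for the resulting cost.

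\begin{lemma}\label{lem:cost}
Let $P,Q$ be filtrations of $E$, and let $A\subseteq B\subseteq E$.
\begin{enumerate}
\item[(a)] $c_A+c_{B/A}+c_{E/B}\le c_E$.
\item[(b)] For $\eps>0$, the filtrations
\begin{align}\label{eq:perturb}
P'_t=P_t+(P_{t+\eps}\cap A),\qquad Q'_s=Q_s+(Q_{s+\eps}\cap B)
\end{align}
satisfy $c(P',Q')\le c_E-(1-e^{-\eps})\,c_{B/A}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let a bar denote the image in $E/B$. Then
\begin{align*}
\dim P_t&=\dim(P_t\cap B)+\dim\bar P_t,\\
\dim(P_t\cap Q_s)&\le\dim(P_t\cap Q_s\cap B)+\dim(\bar P_t\cap\bar Q_s).
\end{align*}
Subtracting gives $r_E\ge r_B+r_{E/B}$. The same argument inside $B$ gives $r_B\ge r_A+r_{B/A}$. Integration proves (a).

(b) We first account for the change in $P$. Since $A\subseteq B$, the space $P_t+Q'_s$ contains $(P_t\cap A)+(Q_{s+\eps}\cap A)$. Therefore
\begin{align}
r(P'_t,Q'_s)-r(P_t,Q'_s)&=r\big(P_{t+\eps}\cap A,\ P_t+Q'_s\big)\nonumber\\
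&\le r\big(P_{t+\eps}\cap A,\ (P_t\cap A)+(Q_{s+\eps}\cap A)\big)\nonumber\\
&=r_A(t+\eps,s+\eps)-r_A(t,s+\eps).\label{eq:step1}
\end{align}
Next, the modular law gives $Q'_s=Q_{s+\eps}\cap(Q_s+B)$. Therefore
\begin{align}
r(P_t,Q'_s)-r(P_t,Q_{s+\eps})&=r\big(P_t\cap Q_{s+\eps},\ Q_s+B\big)\nonumber\\
&\le r\big((P_t+B)\cap(Q_{s+\eps}+B),\ Q_s+B\big)\nonumber\\
&=r_{E/B}(t,s)-r_{E/B}(t,s+\eps).\label{eq:step2}
\end{align}
Add (\ref{eq:step1}) and (\ref{eq:step2}), multiply by $e^{s-t}$, and integrate using (\ref{eq:shift}). This yields
\begin{align*}
c(P',Q')\le e^{-\eps}c_E+(1-e^{-\eps})(c_A+c_{E/B}).
\end{align*}
By (a), $c_A+c_{E/B}\le c_E-c_{B/A}$, and (b) follows.
\end{proof}

\subsection{Chains and the Definition of $\Phi$}

A \emph{chain} $\cE$ consists of spaces $E_1,\dots,E_m$ and, for each $j<m$, a family of linear maps $E_j\to E_{j+1}$ called \emph{arrows}. A \emph{subchain} is a choice of subspaces that the arrows map into one another. Quotient chains are formed layer by layer. A \emph{weighting} of $\cE$ assigns a pair of filtrations $(P_j,Q_j)$ to each $E_j$, subject to three conditions:
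\begin{itemize}
\item[] (W1) $P_{1,0}=E_1$;
\item[] (W2) every arrow from $E_j$ maps $Q_{j,s}$ into $P_{j+1,s}$, for all $s$;
\item[] (W3) $Q_{m,s}=0$ for all $s<0$.
\end{itemize}
Weightings exist, since all filtrations may jump from zero to the whole space at $0$. The cost of a weighting is $\sum_jc(P_j,Q_j)$. Let $\Phi(\cE)$ be the infimum of these costs. It has the following two properties.

\emph{Monotonicity.} Deleting arrows cannot increase $\Phi$. If $\cA\subseteq\cB\subseteq\cE$ are subchains, a weighting of $\cE$ induces weightings of $\cA$, $\cB/\cA$ and $\cE/\cB$. Lemma \ref{lem:cost}(a) then gives
\begin{align}\label{eq:super}
\Phi(\cA)+\Phi(\cB/\cA)+\Phi(\cE/\cB)\le\Phi(\cE).
\end{align}

\emph{Additivity.} Suppose that $E_j=\bigoplus_iE_j^{(i)}$ for each $j$, and that all arrows are block diagonal. Let $\cE^{(i)}$ be the chain on the $i$th summands whose arrows are the $i$th blocks. Then
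\begin{align}\label{eq:additive}
\Phi(\cE)=\sum_i\Phi(\cE^{(i)}).
\end{align}
Indeed, a direct sum of weightings is a weighting whose cost is the sum of the costs. The reverse inequality follows by applying (\ref{eq:super}) repeatedly. Note that the right side of (\ref{eq:additive}) does not depend on which blocks occur together in the same arrow.

For a form $\varphi$ and $1\le j\le m$, let $E_j(\varphi)$ be the span of the functions
\begin{align*}
\varphi(w_0,\dots,w_{j-1},\,\cdot\,,\dots,\,\cdot\,):W_j\times\dots\times W_m\to\bF
\end{align*}
over all $w_0,\dots,w_{j-1}$. For $j<m$, each $w_j\in W_j$ gives an arrow $E_j(\varphi)\to E_{j+1}(\varphi)$, which substitutes $w_j$ for the first free argument. Call this chain $\cE(\varphi)$, and define $\Phi(\varphi)=\Phi(\cE(\varphi))$.

\subsection{Properties (i)--(iii)}

(i) The zero form has the zero chain, and so $\Phi=0$. If $\varphi\ne0$, there are nonzero vectors $v_j\in E_j(\varphi)$ such that an arrow maps each $v_j$ to $v_{j+1}$. Given a weighting, let $a_j$ be the least $t$ with $v_j\in P_{j,t}$, and let $b_j$ be the least $s$ with $v_j\in Q_{j,s}$. For $t\ge a_j$ and $s<b_j$ we have $r(P_{j,t},Q_{j,s})\ge1$, so $c(P_j,Q_j)\ge e^{b_j-a_j}$. Conditions (W1)--(W3) give $a_1\le0$, $a_{j+1}\le b_j$ and $b_m\ge0$. Hence $\sum_j(b_j-a_j)\ge0$, and the total cost is at least $m$ by the AM--GM inequality.

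(ii) Let $\psi(x_0,\dots,x_m)=\varphi(L_0x_0,\dots,L_mx_m)$. In $\cE(\varphi)$, keep only the arrows given by vectors $L_jx_j$. The spans of the functions $\varphi(L_0x_0,\dots,L_{j-1}x_{j-1},\cdot,\dots,\cdot)$ then form a subchain. Composing their free arguments with $L_j,\dots,L_m$ maps this subchain onto $\cE(\psi)$, compatibly with the arrows. Monotonicity gives $\Phi(\psi)\le\Phi(\varphi)$.

(iii) Let $\sigma_k$ be the $k$th summand of (\ref{eq:fold}). The maps $\pi_{j,k}$ have right inverses, so $\sigma_k$ and $\sigma$ are restrictions of each other. Thus $\Phi(\sigma_k)=\Phi(\sigma)$. Since $\pi_0$ is surjective, we can prescribe $\pi_{0,k}w_0$ while making $\pi_{0,k'}w_0=0$ for all $k'\ne k$. This shows that $E_j(\varphi)=\sum_kE_j(\sigma_k)$. The sum is direct, because the functions in $E_j(\sigma_k)$ depend on $w_m$ only through $\pi_{m,k}w_m$, they do so linearly, and $\pi_m$ is surjective. The arrows respect this decomposition, so (\ref{eq:additive}) gives (iii).

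\subsection{Property (iv)}

Let $\cE$ be the chain with spaces $E_j=\bigoplus_iE_j(\varphi_i)$, in which each $w_j\in W_j$ acts by substitution in all summands at once. Let $\cE^0$ be the chain with the same spaces and only the arrows given by $w_j\in\ker_j\varphi$.

Fix $i$ and an interior $j$. By hypothesis, every $w_j$ differs from an element of $\ker_j\varphi$ by an element of $\ker_j\varphi_i$, and the latter acts as zero on $E_j(\varphi_i)$. Thus the arrows of $\cE$ and of $\cE^0$ have the same set of $i$th blocks. By (\ref{eq:additive}),
\begin{align}\label{eq:same}
\Phi(\cE^0)=\Phi(\cE)=\Sigma,\qquad\text{where }\Sigma=\sum_i\Phi(\varphi_i).
\end{align}

Let $B_j\subseteq E_j$ be the span of the tuples $\big(\varphi_i(w_0,\dots,w_{j-1},\cdot,\dots,\cdot)\big)_i$. Adding the components of a tuple maps $B_j$ onto $E_j(\varphi)$. Let $A_j\subseteq B_j$ be the kernel of this map. These spaces form subchains $\cA\subseteq\cB\subseteq\cE$ with $\cB/\cA\cong\cE(\varphi)$. By the definition of $\ker_j\varphi$,
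\begin{align}\label{eq:drop}
\text{every arrow of $\cE^0$ from $E_j$ maps $B_j$ into $A_{j+1}$.}
\end{align}

Take any weighting $(P_j,Q_j)_j$ of $\cE$, with cost $C$, and let $\eps>0$. In each layer, form $(P'_j,Q'_j)$ as in (\ref{eq:perturb}), using $A_j\subseteq B_j$. The weighting induced on $\cB/\cA$ by $(P_j,Q_j)_j$ costs at least $\Phi(\varphi)$. Hence Lemma \ref{lem:cost}(b) gives
\begin{align*}
\sum_{j=1}^mc(P'_j,Q'_j)\le C-(1-e^{-\eps})\,\Phi(\varphi).
\end{align*}
The new filtrations satisfy (W1). They also satisfy (W2) for $\cE^0$, because by (\ref{eq:drop}) its arrows map $Q_{j,s+\eps}\cap B_j$ into $P_{j+1,s+\eps}\cap A_{j+1}$. In place of (W3), we have $Q'_{m,s}=0$ for $s<-\eps$.

We restore (W3) by spreading a shift of $\eps$ evenly over the $m$ layers. Set
\begin{align*}
P''_{j,t}=P'_{j,\,t-(j-1)\eps/m},\qquad Q''_{j,s}=Q'_{j,\,s-j\eps/m}.
\end{align*}
The filtration $P'_1$ is not shifted, $Q'_j$ and $P'_{j+1}$ are shifted equally, and $Q'_m$ is shifted by $\eps$. So $(P''_j,Q''_j)_j$ is a weighting of $\cE^0$. By (\ref{eq:shift}), the shift multiplies the cost of each layer by $e^{\eps/m}$. Therefore
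\begin{align*}
\Phi(\cE^0)\le e^{\eps/m}\big(C-(1-e^{-\eps})\,\Phi(\varphi)\big).
\end{align*}
Take the infimum over the weightings of $\cE$ and use (\ref{eq:same}). After rearranging,
\begin{align*}
(1-e^{-\eps})\,\Phi(\varphi)\le(1-e^{-\eps/m})\,\Sigma.
\end{align*}
Dividing by $\eps$ and letting $\eps\to0$ gives $\Phi(\varphi)\le\Sigma/m$. This proves (iv), and completes the proof of Lemma \ref{lem:phi}.

\end{document}
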